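# From Low Rank to Finite Mixtures of Nonparametric Product Distributions: Existence and Rigidity of Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

If $d$ variables are independent given a hidden variable with $r$ values, their joint distribution has rank at most $r$ however the variables are divided into two groups. We prove a converse without causal, parametric or genericity assumptions. If two thirds of the groupings have rank at most $r$, then changing $O(\sqrt{d\log r})$ of the variables, on average, produces a mixture of $r$ product distributions. The bound is optimal and extends to approximate rank. If all groupings have rank at most $r$ and $r-1$ components cannot achieve an error of this order, the distribution is exponentially close in total variation to a mixture of $r$ products. Without this last condition, a hidden variable with $r^2$ values explains all but $3\log r$ nats of the dependence, for any number of variables.

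## 1 Introduction

A hidden common cause is a standard explanation for dependences among many measurements. Consider $d\ge2$ random variables $X_1,\dots,X_d$ with values in standard Borel spaces and joint distribution $P$. They are independent given a variable $Z$ with $m$ values exactly when

$$P=\sum_{z=1}^m \pi_z\bigotimes_{i=1}^d\Pi_{z,i} \tag{1}$$

for probability weights $\pi_z$ and distributions $\Pi_{z,i}$. We denote the set of these mixtures by $\mathcal M_m$.

Sgouritsa et al. (2013) proposed to detect such a confounder from the rank of the kernel embedding of $P$. Their procedure divides the variables into two groups in all possible ways and takes a majority vote among the resulting matrix ranks. The step from finite rank to a confounder rests on causal assumptions, under which every direct link between continuous variables has infinite rank. Without assumptions the step fails. Uniform bits conditioned on even parity have rank two in every nontrivial grouping, but need $2^{d-1}$ components. For two variables, rank three gives no bound at all on the number of components (Beasley & Laffey, 2009).

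By the *converse problem* we mean the question of what rank $r$ implies by itself: (a) how well a confounder with $r$ values explains $P$, and (b) when the explanation is essentially exact. We answer both. For (a), it suffices to change $O(\sqrt{d\log r})$ of the $d$ variables (Theorem 3). For (b), suppose that $r-1$ values would require $\Delta\ge C\sqrt{d\log r}$ changes. Then $P$ is within total variation distance $e^{-c\Delta^2/d}$ of $\mathcal M_r$ (Theorem 4). The scale $\sqrt{d\log r}$ is optimal in both statements (Theorem 5).

Section 2 collects consequences of finite rank, and Section 3 derives bounds in relative entropy. Section 4 answers (a) and Section 5 answers (b). The examples showing optimality are in Section 6. Throughout, logarithms are natural and $C,c>0$ are absolute constants.

## 2 The Rank of a Grouping

Rank conditions have been used to estimate the number of mixture components (Kasahara & Shimotsu, 2014; Kwon & Mbakop, 2021) and to learn causal graphs under a finite confounder (Mazaheri et al., 2023). These works assume that a latent class exists. In the following, we assume only a bound on the rank.

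### 2.1 Ranks and Distances

A *grouping* is a set $A\subseteq\{1,\dots,d\}$ together with its complement $B$. We write $X_A=(X_i)_{i\in A}$, with distribution $P_A$.

**Definition 1 (rank of a grouping)** *The rank of $P$ for the grouping $(A,B)$ is the supremum of the ranks of the finite matrices $\big(P(X_A\in F_j,\,X_B\in G_k)\big)_{j,k}$ over measurable sets $F_j,G_k$.*

For Gaussian kernels this equals the rank of the grouped kernel embedding. Indeed, their mean map is injective on finite signed measures. Replacing simple functions by RKHS functions, one side at a time, therefore preserves the rank of the form $\mathbb E[f(X_A)g(X_B)]$. Discarding or discretizing variables cannot increase the rank. A sum of $r$ signed product measures has rank at most $r$ in every grouping.

We write TV for total variation distance, with values in $[0,1]$, and KL for relative entropy. The dependence that $Z$ leaves among the variables in $S$ is the conditional total correlation

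$$\mathrm{TC}(X_S|Z)=\mathbb E\,\mathrm{KL}\Big(P(X_S|Z)\,\Big\|\,\bigotimes_{i\in S}P(X_i|Z)\Big).$$

By convexity, it bounds the relative entropy from $P_S$ to the associated mixture of products.

**Definition 2 (transport distance)** *$W(P,Q)$ is the minimum of $\mathbb E\,\#\{i:X_i\ne Y_i\}$ over all couplings of $X\sim P$ and $Y\sim Q$.*

The metric $W$ is jointly convex and satisfies $\sum_i\mathrm{TV}(P_i,Q_i)\le W(P,Q)\le d\,\mathrm{TV}(P,Q)$. The first inequality is an equality for two products. For every product distribution $\Pi$, the inequality of Marton (1986) states that

$$W(P,\Pi)\le\sqrt{\tfrac d2\,\mathrm{KL}(P\|\Pi)}. \tag{2}$$

### 2.2 Two Consequences of Finite Rank

Both parts of the next lemma are standard. The second is a support reduction of the kind used by Ahlswede & Körner (1975).

**Lemma 1 (information and support)** *Let $R(x,y)$ be a distribution of rank at most $r$ on a finite product set, with marginals $R_A,R_B$.*

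*(i) We have $\sum_{x,y}R(x,y)^2/(R_A(x)R_B(y))\le r$. Hence the mutual information is at most $\log r$.*

*(ii) For every function $t(x)$ there are points $x_1,\dots,x_r$ and probability weights $\pi_j$ with $R_B=\sum_j\pi_jR(\cdot|x_j)$ and $\sum_j\pi_jt(x_j)\le\mathbb E_Rt$.*

**Proof.** The matrix $R(x,y)/\sqrt{R_A(x)R_B(y)}$ has at most $r$ nonzero singular values, each at most one by Cauchy–Schwarz. This and Jensen's inequality give (i).

For (ii), minimize $\sum_xw_xt(x)$ over $w\ge0$ with $\sum_xw_xR(\cdot|x)=R_B$. The feasible set is a polytope of probability vectors containing $R_A$. The minimum is attained at a vertex. There the distributions $R(\cdot|x)$ with $w_x>0$ are linearly independent, so there are at most $r$ of them. □

Embed each domain in $\{0,1\}^{\mathbb N}$, and let $X^{(n)}$ keep the first $n$ digits of every variable.

**Lemma 2 (reduction to finite domains)** *Let $\Psi(X,Z)$ be either $\mathrm{TC}(X|Z)$ or $\mathbb E\,W(P(X|Z),\bigotimes_iP(X_i|Z))$. Its minimum over $m$-valued $Z$ is the increasing limit of the corresponding minima for $X^{(n)}$.*

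**Proof.** For fixed $Z$, the quantity $\Psi(X^{(n)},Z)$ increases to $\Psi(X,Z)$. For KL this is the usual approximation by partitions. For $W$, take a weak limit of optimal couplings and use monotone convergence of the cost.

Now extend an optimal $Z_n$ for $X^{(n)}$ to a joint distribution with $X$. Let $(X,Z)$ be a subsequential weak limit on the compact sample space. For fixed $\ell$, the quantity $\Psi(X^{(\ell)},Z)$ is continuous in the joint distribution, so it is at most $\lim_n\Psi(X^{(n)},Z_n)$. Let $\ell\to\infty$. □

We may therefore assume finite domains in the proofs through the end of Section 4.

### 2.3 Dependence Left after Conditioning

Conditioning on a random subset of the variables reduces the dependence among the others (Montanari, 2008; Raghavendra & Tan, 2012). The usual argument bounds this dependence using the entropy of a single variable, which is unavailable here. We use the information between two halves instead.

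Let $\kappa$ be the average of $I(X_A;X_B)$ over groupings with $|A|=\lfloor d/2\rfloor$. For $0\le s\le d-2$, let $c_s\ge0$ be the average of $I(X_i;X_j|X_S)$ over $|S|=s$ and distinct $i,j\notin S$.

**Lemma 3 (random conditioning)** *We have*

$$\kappa=\sum_{s=0}^{d-2}\min(s+1,\,d-1-s)\,c_s. \tag{3}$$

*For uniformly random disjoint $A,S$ of sizes $t,k$,*

$$\mathbb E\,\mathrm{TC}(X_S|X_A)=\sum_{j=0}^{k-2}(k-1-j)\,c_{t+j}. \tag{4}$$

*In particular, $\mathbb E\,\mathrm{TC}(X_B|X_A)$ is at most $\kappa$ if $t\ge\lfloor d/2\rfloor$, and at most $3\kappa$ if $t\ge d/4$. For uniformly random $T\subseteq T'$ of sizes $u\le u'$ and a uniformly random $i\notin T'$,*

$$\mathbb E\,\mathrm{KL}\big(P(X_i|X_{T'})\,\|\,P(X_i|X_T)\big)\le\frac{\kappa}{\min(u+1,\,d-u')}. \tag{5}$$

**Proof.** Order the variables at random and apply the chain rule to both arguments of $I(X_A;X_B)$. The average is the sum of $c_{a+b}$ over $0\le a<|A|$ and $0\le b<|B|$, which gives (3).

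Total correlation is the sum of the informations between each variable and its predecessors. Expanding these gives (4). If $S=B$, the coefficient of $c_s$ in (4) is $d-1-s$ for $s\ge t$. Its ratio to the coefficient in (3) is at most $\max\{1,(d-1-t)/(t+1)\}$.

Finally, the left side of (5) equals $\sum_{s=u}^{u'-1}c_s$. Compare with (3). □

## 3 Mixture Approximations in Relative Entropy

Finite de Finetti theorems approximate the marginals of an exchangeable distribution by mixtures of products (Stam, 1978; Diaconis & Freedman, 1980). Arnese & Lacker (2026) give conditions under which typical marginals are close to a single product. Our first result replaces symmetry by rank, and the rank also bounds the number of components.

**Theorem 1 (marginals)** *If every grouping has rank at most $r$, then for a uniformly random set $S$ of $k$ variables,*

$$\mathbb E_S\min_{Z\text{ with }r\text{ values}}\mathrm{TC}(X_S|Z)\le\frac{2k(k-1)\log r}{(d-k+1)^2}.$$

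**Proof.** Lemma 1(i) gives $\kappa\le\log r$. Multiply (4) by $w_t=\min(t+1,d-k+1-t)$ and sum over $0\le t\le d-k$. For $0\le j\le k-2$, the weight $w_t$ is at most the coefficient of $c_{t+j}$ in (3). The sum is therefore at most $\binom k2\kappa$.

Since $\sum_tw_t\ge(d-k+1)^2/4$, some $t$ makes (4) at most the stated bound. For each pair $A,S$, apply Lemma 1(ii) to $(X_A,X_S)$, taking as cost the total correlation of $P(X_S|x_A)$. □

Theorem 1 deteriorates as $k$ approaches $d$. With $r^2$ values we can cover all variables.

**Theorem 2 (bounded residual dependence)** *If every grouping has rank at most $r$, there is a variable $Z$ with at most $r^2$ values such that $\mathrm{TC}(X_1,\dots,X_d|Z)\le3\log r$.*

**Proof.** By Lemma 3, some grouping satisfies $\mathrm{TC}(X_A|X_B)+\mathrm{TC}(X_B|X_A)\le2\log r$. Lemma 1(ii) gives $r$-valued variables $Z_A,Z_B$ with

$$\mathrm{TC}(X_A|Z_A)+\mathrm{TC}(X_B|Z_B)\le2\log r.$$

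Generate $Z_A$ from $X_A$ and $Z_B$ from $X_B$ with independent randomness, and put $Z=(Z_A,Z_B)$. Bayes' rule gives

$$\mathbb E\log\frac{P(X|Z)}{P(X_A|Z_A)P(X_B|Z_B)}=I(X_A;X_B)-I(Z_A;Z_B)\le\log r.$$

The sum of the two displays bounds the average relative entropy from $P(X|Z)$ to a product. Among products, this relative entropy is minimized by the product of the marginals. □

In particular, a distribution that is a signed combination of $r$ products is within $3\log r$ nats of $\mathcal M_{r^2}$, however large the cancellations in the combination.

## 4 Constructing a Confounder with $r$ Values

We now seek exactly the number of values that the rank suggests, for all variables together.

### 4.1 Existing Results

The closest result we know is due to Austin (2020). It applies when the dual total correlation $H(X)-\sum_iH(X_i|X_{\{i\}^c})$ is at most $\delta^3d$. Then $P$ is a mixture whose terms are, on average, within transport distance $2\delta d$ of products. Low rank does not control this quantity: it equals $(d-1)\log2$ in the parity example.

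For quantum states, Harrow & Montanaro (2013) showed that approximate rank one across random groupings implies closeness to a product. Florido-Llinàs et al. (2024) studied higher ranks for matrix product states. Neither result yields a mixture with nonnegative weights for general $r$.

### 4.2 Proposed Construction: Resampling One Group

Fix a grouping and a value $x$ of $X_A$. Draw $y$ from $P(X_B|x)$, and then draw a fresh value $x'$ from $P(X_A|y)$. Let $P^x$ be the distribution of $(x',y)$, so that $P=\mathbb E_xP^x$. We compare $P^x$ with the product

$$\Pi^x=\bigotimes_{i\in A}P(X_i|x_{A\setminus i})\otimes\bigotimes_{i\in B}P(X_i|x).$$

Conditionals on null events are defined arbitrarily.

**Lemma 4 (resampling)** *Let $d\ge8$ and let $A$ be uniformly random of a fixed size in $[d/4,3d/4]$. Then $\mathbb E_A\mathbb E_xW(P^x,\Pi^x)\le11\sqrt{d\kappa}$.*

**Proof.** Given $x$, couple $y$ optimally with the $B$-part of $\Pi^x$. Given the outcome, couple $x'$ optimally with the $A$-part. The second target does not depend on the outcome of the first coupling, so the joint target is $\Pi^x$. By (2), Jensen's inequality and Lemma 3, the average cost is at most

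$$2\sqrt{3d\kappa/2}+\mathbb E\sum_{i\in A}\mathrm{TV}\big(P(X_i|X_B),P(X_i|X_{A\setminus i})\big).$$

Choose $i\in A$, $A'\subseteq A\setminus i$ and $B'\subseteq B$ uniformly, with $|A'|=|B'|=\lfloor d/8\rfloor$. Connect the two conditioning sets by the chain

$$B\supseteq B'\subseteq A'\cup B'\supseteq A'\subseteq A\setminus i.$$

By (5), each of the four steps has average relative entropy at most $8\kappa/d$. By Pinsker's inequality, each has average total variation at most $2\sqrt{\kappa/d}$. The expected sum over $i\in A$ is thus at most $8\sqrt{d\kappa}$. □

Every $I(X_A;X_B)$ is at most the dual total correlation. Lemma 4 therefore gives Austin's transport bound under the weaker requirement $c\delta^2d$ in place of $\delta^3d$, for small $\delta$. The mixture carries mutual information at most $I(X_A;X_B)$.

### 4.3 Approximate Rank in Most Groupings

Call a grouping *good* if $\mathrm{TV}(P,R)\le\varepsilon$ for some distribution $R$ that has rank at most $r$ for this grouping. The distribution $R$ may vary with the grouping, and $\kappa$ can now be arbitrarily large. However, removing a single event repairs all $2^d$ groupings.

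**Lemma 5 (one exceptional event)** *Let $r\ge2$ and $\varepsilon\le1/200$. If at least two thirds of the groupings are good, there is an event $G$ with $P(G)\ge1-96\varepsilon$ such that every grouping has mutual information at most $C\log r$ under $P(\cdot|G)$.*

**Proof.** Put $\iota_A=\log\big(P/(P_AP_B)\big)$. For a good grouping with approximant $R$, let

$$F_A=\{P>2R\}\cup\{R_A>2P_A\}\cup\{R_B>2P_B\}.$$

These three sets have $P$-probability at most $2\varepsilon$, $\varepsilon$ and $\varepsilon$. Lemma 1(i) gives $\mathbb E[1_{F_A^c}e^{\iota_A}]\le16r$. Hence, writing $a^+=\max(a,0)$,

$$\mathbb E[1_{F_A^c}\iota_A^+]\le\log(1+16r). \tag{6}$$

For a sample point $x$, let $\mathcal A_x$ be the family of good $A$ with $x\notin F_A$. Let $G$ be the set of $x$ for which $\mathcal A_x$ has density at least $5/8=2/3-1/24$. Markov's inequality gives $P(G^c)\le96\varepsilon$.

Fix any set $S$. Choose $A$ uniformly and put $A'=A\triangle S$, which is also uniform. For $x\in G$, both $A$ and $A'$ lie in $\mathcal A_x$ with probability at least $1/4$.

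Label the sets $A\cap A'$, $A\setminus A'$, $A'\setminus A$ and $(A\cup A')^c$ by $1,2,3,4$. Write

$$j(U;V|T)=\log\frac{P(x_U,x_V|x_T)}{P(x_U|x_T)P(x_V|x_T)}.$$

Cancelling logarithms gives the pointwise identity

$$\iota_S=\iota_A+\iota_{A'}-j(2;3|1)-j(2;3|4)-j(1;4)-j(1;4|2\cup3).$$

Each of the last four terms satisfies $\mathbb Ee^{-j}\le1$, so $\mathbb E(-j)^+\le1$. Take positive parts, restrict to $A,A'\in\mathcal A_x$, and average over $A$ and $x$. With (6), this gives

$$\tfrac14\,\mathbb E[1_G\iota_S^+]\le2\log(1+16r)+4.$$

The mutual information under $P(\cdot|G)$ is at most $\mathrm{KL}(P(\cdot|G)\,\|\,P_S\otimes P_{S^c})$. Since $P(G)\ge1/2$, this is at most $\log2+2\,\mathbb E[1_G\iota_S^+]$. □

**Theorem 3 (existence of a confounder)** *Let $r\ge2$ and $\varepsilon\ge0$. Suppose that, for at least two thirds of the groupings, $P$ is within total variation distance $\varepsilon$ of a distribution of rank at most $r$ for that grouping. Then*

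$$W(P,\mathcal M_r)\le C\big(\sqrt{d\log r}+\varepsilon d\big).$$

**Proof.** Since $W\le d$, we may assume $d\ge40$ and $\varepsilon\le1/200$. Let $\tilde P=P(\cdot|G)$ be given by Lemma 5. Form $\kappa$, $\tilde P^x$ and $\Pi^x$ from $\tilde P$, so that $\kappa\le C\log r$.

A uniform grouping has $|A|\notin[d/4,3d/4]$ with probability at most $4/d\le1/10$. By Lemma 4 and Markov's inequality, at most half of the remaining groupings have $\mathbb E_xW(\tilde P^x,\Pi^x)>22\sqrt{d\kappa}$. Since $1/10+1/2<2/3$, some good grouping has cost at most $22\sqrt{d\kappa}$. Its approximant satisfies $\mathrm{TV}(\tilde P,R)\le\varepsilon':=97\varepsilon$.

Put $R^x(x',y)=R(y|x)\tilde P(x'|y)$ and $t(x)=W(R^x,\Pi^x)$. We have $\mathbb E_R\mathrm{TV}(R(\cdot|x),\tilde P(\cdot|x))\le2\varepsilon'$. Changing the distribution of $x$ from $\tilde P_A$ to $R_A$ adds at most $d\varepsilon'$ to the cost. Therefore

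$$\mathbb E_Rt\le22\sqrt{d\kappa}+3d\varepsilon'.$$

Choose $x_j,\pi_j$ by Lemma 1(ii) and put $Q=\sum_j\pi_j\Pi^{x_j}\in\mathcal M_r$. The mixture $\sum_j\pi_jR^{x_j}$ equals $R_B(y)\tilde P(x'|y)$, which is within $2\varepsilon'$ of $P$ in total variation. By convexity, $W(P,Q)\le22\sqrt{d\kappa}+5d\varepsilon'$.

For general domains, attach the label $Z$ of $Q$ to an optimal coupling. Replacing each component by the product of the marginals of $P(X|Z)$ at most doubles the cost. Lemma 2 now applies. □

## 5 Causality: Rigidity of Confounders

Identifiability theorems for (1) start from a distribution known to be a mixture (Kruskal, 1977; Allman et al., 2009). Theorem 3 needs no such knowledge, but allows a few variables to be changed. We now show that this allowance essentially disappears when all $r$ values are needed. The algebraic step is a simultaneous diagonalization, as in Chang (1996) and Bonhomme et al. (2016). In those works the model guarantees diagonalizability. Here we have to derive it.

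**Theorem 4 (rigidity)** *Let $r\ge2$ and suppose that every grouping has rank at most $r$. If*

$$\Delta:=W(P,\mathcal M_{r-1})\ge C\sqrt{d\log r},$$

*then $P$ is a sum of $r$ signed product measures, and of no fewer. Moreover,*

$$\mathrm{TV}(P,\mathcal M_r)\le\exp(-c\Delta^2/d).$$

**Proof.** Theorem 3 gives a coupling $(X,Y,Z)$ with $X\sim P$, where $Z$ has $r$ values and $Y$ has a product distribution $\Pi_z$ given $Z=z$. The expected number of differences between $X$ and $Y$ is at most $D=C_0\sqrt{d\log r}$, with $C_0\ge1$. Assume $\Delta\ge KD$. Below, $o(1)$ tends to zero as $K\to\infty$, uniformly in $d$, $r$ and $P$.

*Step 1: four blocks each recognize the class.* Let $\pi_z=P(Z=z)$, $\delta_{zz'}=\sum_i\mathrm{TV}(\Pi_{z,i},\Pi_{z',i})$ and $\delta_z=\min_{z'\ne z}\delta_{zz'}$. Replacing $\Pi_z$ by $\Pi_{z'}$ gives a member of $\mathcal M_{r-1}$, so

$$\pi_z\delta_z\ge\Delta-D\ge\Delta/2. \tag{7}$$

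Assign the variables independently and uniformly to four blocks $H_1,\dots,H_4$. By Hoeffding's inequality, a block receives less than $1/8$ of the sum $\delta_{zz'}$ with probability at most $e^{-\Delta^2/(128d)}$. For large $K$, a union bound gives an assignment in which this never happens. Fix it.

For a pair $z\ne z'$, choose sets $S_i$ with $\Pi_{z,i}(S_i)-\Pi_{z',i}(S_i)=\mathrm{TV}(\Pi_{z,i},\Pi_{z',i})$, and define

$$g^k_{zz'}(x)=-g^k_{z'z}(x)=\sum_{i\in H_k}\Big(1_{S_i}(x_i)-\frac{\Pi_{z,i}(S_i)+\Pi_{z',i}(S_i)}2\Big).$$

The mean of $g^k_{zz'}$ under $\Pi_z$ is at least $\delta_{zz'}/16$. Let $E^k_z=\{g^k_{zz'}>0\text{ for all }z'\ne z\}$. For fixed $k$, these sets are disjoint and depend only on $H_k$.

Fix $z$ and $k$. Consider the event that $g^k_{zz'}(Y)\ge\delta_z/32$ for all $z'\neq z$ if $Z=z$, and $g^k_{Zz}(Y)\ge\delta_z/32$ if $Z\ne z$. By Hoeffding's inequality and (7), it fails with probability at most

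$$re^{-\delta_z^2/(512d)}\le r^{1-K^2/(2048\pi_z^2)}=o(1)\pi_z.$$

By Markov's inequality, $X$ and $Y$ differ in more than $\delta_z/64$ places with probability at most $128\pi_z/K$. Each difference changes $g^k_{zz'}$ by at most one. Consequently,

$$P\big(\{X\in E^k_z\}\,\triangle\,\{Z=z\}\big)=o(1)\pi_z,\qquad P\big(g^k_{zz'}(X)\ge\delta_z/64\ \big|\ Z=z\big)=1-o(1). \tag{8}$$

*Step 2: an exact decomposition over the blocks.* For sets $F,F'$ in the domains of $H_2,H_3$, define the $r\times r$ matrix

$$M(F,F')_{zz'}=P(E^1_z\times F\times F'\times E^4_{z'})/\pi_z.$$

Write $*$ for a whole domain and $M=M(*,*)$. In the maximum absolute row sum norm, (8) gives $M=I+o(1)$. It also shows that $M(E^2_z,*)$ and $M(*,E^3_z)$ both equal $e_ze_z^\top+o(1)$, where $e_z$ is a standard basis vector. The estimate for $M$ holds for any two blocks. Thus each block has rank exactly $r$ against the rest.

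A matrix of rank at most $r$ with an invertible $r\times r$ submatrix $M$ factors as $UM^{-1}V$, where $U$ consists of its columns through $M$ and $V$ of its rows through $M$. Applying this to the groupings $H_1\cup H_2$ and $H_1\cup H_3$ yields

$$M(F,F')M^{-1}=N(F)N'(F')=N'(F')N(F),$$

where $N(F)=M(F,*)M^{-1}$ and $N'(F')=M(*,F')M^{-1}$. Applying it to the groupings $H_1$ and $H_4$ then yields

$$P(G\times F\times F'\times G')=u(G)^\top M^{-1}N(F)N'(F')\,v(G'), \tag{9}$$

with $u(G)_z=P(G\times*\times*\times E^4_z)$ and $v(G')_z=P(E^1_z\times*\times*\times G')/\pi_z$.

Let $J_z$ and $J'_z$ be the spectral projections of $N(E^2_z)$ and $N'(E^3_z)$ for the disc $|\lambda-1|<1/2$. The resolvent of $e_ze_z^\top$ has norm at most two on the boundary circle. The contour formula therefore shows that both projections are real and equal to $e_ze_z^\top+o(1)$.

Each $J_z$ commutes with every $N'(F')$, and hence with every $J'_{z'}$. Thus $J_z(I-J'_z)$, $J'_z(I-J_z)$ and $J_zJ'_{z'}$ for $z'\ne z$ are idempotents of norm $o(1)$, so they vanish. It follows that the $J_z=J'_z$ are $r$ nonzero projections with pairwise zero products. They have rank one, sum to $I$, and commute with every $N(F)$ and $N'(F')$.

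Hence $N(F)=\sum_z\beta_z(F)J_z$ and $N'(F')=\sum_z\gamma_z(F')J_z$ for signed measures $\beta_z,\gamma_z$. Write $J_z=q_zp_z^\top$, where $p_z^\top$ is row $z$ of $J_z$. Then (9) becomes

$$P=\sum_{z=1}^r\Lambda_z,\qquad\Lambda_z=\alpha_z\otimes\beta_z\otimes\gamma_z\otimes\nu_z, \tag{10}$$

with $\alpha_z=u^\top M^{-1}q_z$ and $\nu_z=p_z^\top v$. We have $\|p_z-e_z\|_1=o(1)$. By (8), $\nu_z$ is therefore within $o(1)$ of $P(X_{H_4}|Z=z)$ in variation norm.

*Step 3: the terms are products.* Each of the four families of factors in (10) is linearly independent, because each block has rank $r$ against the rest.

Take a variable $i$ in a block $H$, and let $H',H''$ be two other blocks. Consider the grouping $\{i\}\cup H'$. The factors on $H'$ are linearly independent, and so are those on $H''$, which lies on the opposite side. The rank of this grouping is therefore the sum over $z$ of the rank of the $z$-th factor on $H$ between $\{i\}$ and $H\setminus i$. There are $r$ positive summands with sum at most $r$, so each is one.

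This holds for every $i$, so every $\Lambda_z$ is a product over single variables. Fewer than $r$ products would contradict the rank of a block.

*Step 4: cancellation is exponentially small.* Write $\Lambda_z=\Lambda'_z\otimes\nu_z$. The matrix $(\nu_z(E^4_{z'}))_{z,z'}$ is $I+o(1)$ in the row sum norm. Hence, in variation norm,

$$1\ge\sum_{z'}\|P(\cdot\times E^4_{z'})\|\ge(1-o(1))\sum_z\|\Lambda'_z\|.$$

The measure $|\nu_z|/\|\nu_z\|$ is a product distribution within $o(1)$ of $P(X_{H_4}|Z=z)$. Under it, $g^4_{zz'}\ge\delta_z/64$ with probability at least $1/2$, by (8). The variance of $g^4_{zz'}$ is at most $d/4$, so its mean is at least $\delta_z/128$ for large $K$. Hoeffding's inequality and (7) give

$$|\nu_z|\big((E^4_z)^c\big)\le\tau:=2r\exp\big(-\Delta^2/(2^{15}d)\big).$$

Let $Q_0=\sum_z|\Lambda_z|$. Since $P=|\sum_z\Lambda_z|$ and the sets $E^4_z$ are disjoint,

$$0\le Q_0-P\le2\sum_z1_{(E^4_z)^c}|\Lambda_z|.$$

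The right side has mass at most $4\tau$. Normalizing $Q_0$ gives a member of $\mathcal M_r$ within $4\tau$ of $P$. For large $K$, we have $4\tau\le\exp(-c\Delta^2/d)$. □

Since the block factors are linearly independent, the terms of (10) are unique up to order (Kruskal, 1977; Allman et al., 2009). Thus, under the hypothesis of Theorem 4, the largest rank of a grouping equals the tensor rank that Sgouritsa et al. set out to estimate.

Without that hypothesis, the confounder of Theorem 3 is still determined up to the accuracy of that theorem:

**Lemma 6 (comparing confounders)** *If $Q,Q'\in\mathcal M_r$ have components $\Pi_z,\Pi'_{z'}$, their labels can be coupled so that*

$$\mathbb E\,W(\Pi_Z,\Pi'_{Z'})\le W(Q,Q')+\sqrt{2d\log r}.$$

**Proof.** Attach both labels to an optimal coupling $(Y,Y')$. Since $I(Y;Z'|Z)\le\log r$, inequality (2) shows that the distribution of $Y$ given $(Z,Z')$ is on average within $\sqrt{d\log r/2}$ of $\Pi_Z$. The same holds for $Y'$. Apply the triangle inequality. □

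Lemma 6 also shows that well separated latent class models satisfy the hypothesis of Theorem 4. Suppose that the $r$ weights are at least $w$ and that any two components are at transport distance at least $\gamma d$. Among these components, one is at distance at least $\gamma d/2$ from each of any $r-1$ given products. Hence $\Delta\ge w\gamma d/2-\sqrt{2d\log r}$.

## 6 Examples

The next example shows that the scale $\sqrt{d\log r}$ cannot be improved. This remains so if the tensor rank itself is at most $r$ and exponentially many components are allowed.

**Theorem 5 (optimality)** *Let $r\ge3$ and $d\ge C\log r$. There is a distribution $P$ with a density on $[-1,1]^d$ that is a sum of at most $r$ signed product measures and satisfies, for all $m\le e^{cd}$,*

$$W(P,\mathcal M_m)\ge c\sqrt{d\log r}\qquad\text{and}\qquad\mathrm{TV}(P,\mathcal M_m)\ge1/30.$$

**Proof.** Form $\ell=\lfloor\log_3r\rfloor$ independent blocks of $n=\lfloor d/\ell\rfloor$ variables. Any remaining variables are independent and uniform. Give each block a density proportional to $\cosh T-1$, where $T=n^{-1/2}\sum_i\operatorname{sign}(x_i)$. This is a sum of three signed products, so $P$ is a sum of $3^\ell\le r$ of them.

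For the lower bounds we keep only the $n\ell$ signs. The hypothesis makes $n$ as large as we need. Under uniform signs, $\mathbb Ee^{aT}=\cosh(a/\sqrt n)^n\to e^{a^2/2}$ for complex $a$. Hence

$$\mathbb E_P\cos2T\longrightarrow e^{-2}\,\frac{\sqrt e\cos2-1}{\sqrt e-1}<-0.35,$$

and we may assume $\mathbb E_P\cos2T\le-0.34$. For independent signs with means $b_j$, put $\beta=n^{-1}\sum_jb_j^2$. Then, for large $n$,

$$|\mathbb Ee^{2iT}|=\prod_j\big(1-(1-b_j^2)\sin^2(2/\sqrt n)\big)^{1/2}\le e^{-1.97(1-\beta)}\le0.14+\beta.$$

Now couple $X\sim P$ with a sample $Y$ from a member of $\mathcal M_m$, with label $Z$. Let $w$ be the expected number of differences. Each block has bounded relative entropy with respect to uniform signs. Pinsker's inequality and superadditivity of relative entropy with respect to a product give

$$\sum_j\mathbb E\big[\mathbb E[X_j|Z]^2\big]\le2(\log m+C\ell).$$

Also, $\mathbb E[Y_j|Z]^2\le|\mathbb E[X_j|Z]|+2P(X_j\ne Y_j|Z)$. So the average of $\beta$ over blocks and labels is at most $0.05+2w/(n\ell)$, if $c$ is small and $n$ is large. Let $F$ be the average of $\cos2T$ over the blocks. Then

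$$\mathbb EF(Y)-\mathbb EF(X)\ge0.15-2w/(n\ell). \tag{11}$$

One change moves $F$ by at most $4/(\ell\sqrt n)$. Thus (11) gives $w\ge\ell\sqrt n/40\ge c\sqrt{d\log r}$. If instead $P(X\ne Y)=\theta$, the left side of (11) is at most $2\theta$ and $w\le n\ell\theta$. Thus $4\theta\ge0.15$. □

By (2), this example also shows that the order $\log r$ in Theorem 2 is optimal.

The term $\varepsilon d$ in Theorem 3 is needed as well. Let the variables be independent and uniform on $[0,1]$ with probability $1-\varepsilon$, and all equal to one uniform variable otherwise. Every grouping is within $\varepsilon$ of rank one. Under a finite mixture of products, two coordinates almost surely coincide only at values in a fixed countable set. Hence $W(P,\mathcal M_m)\ge\varepsilon(d-1)$ for every $m$.

## 7 Conclusion

We showed that low rank alone implies an approximate finite confounder, with as many values as the rank and with an optimal error. When all these values are needed, the latent class model holds up to an exponentially small error in total variation. The results concern the population distribution. They establish that a common cause can account for it, while the interpretation of that variable under interventions still needs causal assumptions. We do not know whether $r$ values suffice in Theorem 2.
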